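# Tight Bounds for Pauli Sampling from Forward Time Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an unknown traceless $n$-qubit Hamiltonian with $\|H\|_\infty\le 1$, accessible through uncontrolled forward time evolution. We determine the cost of drawing $M$ independent samples from its Pauli spectrum with overall total variation error $\varepsilon\le 1/10$. Writing $L=\ln(M/\varepsilon)$, we give an algorithm with expected evolution time $O(ML/\|H\|_2^2)$ and expected query count $O(ML^2/\|H\|_2^2)$.

We prove that both bounds are optimal, even for diagonal $H$ with $\|H\|_2$ promised to be within a factor of two of a given $\eta\le1/2$. The lower bounds hold once $M/\varepsilon$ exceeds an absolute constant and $2^n\ge M^2L^8/\eta^2$. So in high dimension $M$ samples take time of order $M\log M$ even at constant error and constant norm, while linear time suffices with time reversal. The proof analytically continues an arbitrary sampler to non-Hermitian inputs, along curves chosen by a Brownian motion.

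## 1 Introduction

A Hamiltonian on $n$ qubits is a Hermitian matrix
$$H=\sum_{P\in\{I,X,Y,Z\}^{\otimes n}}\alpha_PP .$$
An experimenter who does not know $H$ can let it act for a chosen time $t\ge0$, which applies the unitary $e^{-iHt}$. An algorithm in this model is charged for the number of such queries and for their total duration. Throughout, $H$ is nonzero and traceless, $\|H\|_\infty\le1$, and $\|H\|_2^2=\sum_P\alpha_P^2$.

Many algorithms for learning and testing Hamiltonians work by sampling from the *Pauli spectrum*
$$\mathcal D_H(P)=\alpha_P^2/\|H\|_2^2$$
and processing the samples classically [ADE25, Zha25, KK26]. We study this sampling step as a problem in its own right.

### 1.1 The Cost of Accuracy

One query to a unitary gives one exact sample from its Pauli spectrum. The known samplers for Hamiltonians are approximate, and slow down as their accuracy improves. Kale and Kallaugher [KK26] reduced the slowdown to a polylogarithmic factor, and used their sampler to build tolerant testers for five properties.

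Does accuracy have to cost any evolution time at all? And if we want $M$ samples that are jointly correct up to a constant error, can we pay a fixed price for each?

With time reversal, accuracy is free. Take $\tau=\Theta(\varepsilon/M)$. The non-identity part of the Choi state of $e^{-iH\tau}$ has norm $\Theta(\tau\|H\|_2)$, and measuring it gives a sample with error $O(\tau)$. Amplitude amplification [BHMT02] extracts this part with $O(1/(\tau\|H\|_2))$ expected queries of duration $\pm\tau$. The time for $M$ samples is $O(M/\|H\|_2)$, whatever $\varepsilon$ is.

We show that without time reversal accuracy has a cost, and we determine it up to a constant factor.

### 1.2 Our Results

An *$(M,\varepsilon)$-sampler* outputs $M$ Paulis whose joint distribution is within total variation distance $\varepsilon$ of $\mathcal D_H^{\otimes M}$. We take $0<\varepsilon\le1/10$ and write $L=\ln(M/\varepsilon)$.

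**Theorem 1** (Informal version of Theorem 6). *There is an $(M,\varepsilon)$-sampler using, in expectation, $O(ML/\|H\|_2^2)$ evolution time and $O(ML^2/\|H\|_2^2)$ queries. Its queries are forward and uncontrolled, and it does not need to know $\|H\|_2$.*

Our main result is that neither cost can be lowered, however much of the other resource is spent.

**Theorem 2** (Informal version of Theorem 11). *Let $\eta\le1/2$, let $M/\varepsilon$ exceed an absolute constant, and let $2^n\ge M^2L^8/\eta^2$. Consider any $(M,\varepsilon)$-sampler with forward, uncontrolled queries that is correct for diagonal $H$ with $\eta/2\le\|H\|_2\le2\eta$. On some such $H$ it uses, in expectation, $\Omega(ML/\eta^2)$ evolution time and $\Omega(ML^2/\eta^2)$ queries.*

The best previous sampler we know of is that of [KK26], which improved on samplers with inverse-polynomial dependence on the error [ADE25, Zha25]. Running it with error $\varepsilon/M$ per sample gives the following comparison, for $\|H\|_2=\Theta(\eta)$ and in the range of Theorem 2.

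| | Evolution time | Queries |
|---|---|---|
| [KK26] | $O(ML^5/\eta^2)$ | $O(M^2L^9/(\varepsilon\eta^2))$ |
| This work | $\Theta(ML/\eta^2)$ | $\Theta(ML^2/\eta^2)$ |

The closest lower bounds are those of Escudero Gutiérrez, Lee and Zur [GLZ26] and Allen et al. [ACC+26], which follow work of Tang and Wright [TW25]. They show that, in high dimension, detecting a Hamiltonian of norm $\eta$ takes $\Omega(1/\eta^2)$ forward time. These bounds involve no sampling accuracy. Chen [Che26] proves logarithmic query lower bounds for transforming a pulse of fixed duration, where the output is a unitary. We know of no earlier lower bound for Pauli sampling that grows without bound as $\varepsilon\to0$, or that is superlinear in $M$.

We derive two consequences. Drawing one *exact* sample requires $\Omega(2^{n/8})$ expected forward time, even when $\|H\|_2\ge1/4$ (Corollary 17). Also, the sampling-based testers of [KK26] can be run with a query count that scales, up to logarithms, as $(\varepsilon_2-\varepsilon_1)^{-2}$ in place of $\varepsilon_2^{-1}(\varepsilon_2-\varepsilon_1)^{-3}$ (Corollary 10).

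Our lower bound concerns sampling, and does not say that a tester must pay the same logarithms. We have not optimized its constants, which are large.

### 1.3 Organization

Section 2 explains the ideas and their sources, and Section 3 fixes the model. Section 4 constructs the sampler, and Section 5 applies it to testing. Section 6, which does not depend on Sections 4 and 5, proves the lower bounds.

## 2 Technical Overview

### 2.1 Sampling with Early Stopping

Like [Zha25, KK26], we prepare the pseudo-Choi state of $H$ [CW25] by a linear combination of unitaries [CW12]. Like [CY26, KK26], we take the coefficients from a one-sided differentiation formula. For $U=e^{-iH\tau}$ with $\tau=\Theta(1/L)$, our formula has the form
$$-i\tau H\approx\sum_{t=0}^{O(L^2)}w_tU^t .$$
An attempt to apply it succeeds with probability about $\|H\|_2^2/L^2$. We can therefore afford only $O(1)$ queries per attempt, although a successful attempt makes $\Theta(L^2)$.

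So failing attempts must end early. We interpolate at the perfect squares and at one extra point, $t=2$. The squares give the classical central-difference weights, and the extra point makes $\sum_t t|w_t|$ bounded. We then add the terms one at a time, and test for failure after each. The partial sums cancel quickly, so an attempt lasts $O(1)$ queries on average.

Stopping branches at different times goes back to Ambainis [Amb12]. Early detection of failure in linear combinations of unitaries appears in [SMMF25], and coefficient-weighted costs appear in [ADS+26]. What we add is a formula and a circuit for which the expected cost is optimal.

### 2.2 Lower Bounds

The amplitudes of a sampler on $H=\operatorname{diag}(h)$ are entire functions of $h$. If time only runs forward, they stay bounded whenever $\operatorname{Im}h\le0$. We compare two facts about these complex inputs. Take $M=1$ for now.

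First, a damped perturbation is hard to notice. Start from a function $h_0$ of norm $\eta$ with a flat spectrum. Add a spike of height $\Theta(y)$, with imaginary part $-y$, on a $\Theta(\eta^2/y^2)$ fraction of the coordinates. We choose the spike to cancel half of the spectrum of $h_0$. Damping removes the Grover speedup, so noticing the spike takes $\Omega(y^2/\eta^2)$ queries and $\Omega(y/\eta^2)$ time. This step is a hybrid argument [BBBV97], in the spirit of Regev and Schiff's bound for faulty oracles [RS08].

Second, an accurate sampler has to notice the spike. On valid inputs it almost never outputs a Pauli whose coefficient is zero. Subharmonicity, as in the two-constants theorem [Ran95], extends this behavior to complex inputs of height up to $y=\Theta(L)$.

The difficulty is that only a tall spike can cancel half of the spectrum. A valid perturbation on the same coordinates cancels a much smaller part. Treating the small parts separately and taking a union bound loses a factor of $\log L$. We instead shrink the spike in stages. Each time a Brownian motion halves its distance to the origin, we switch to a new analytic curve that keeps $1/64$ of the current zeros. Stage $j$ is reached with probability $O(2^{-j})$, so all the union bounds together cost a constant. Gluing analytic curves along a martingale is a known technique in complex analysis [BS92].

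For $M$ samples, we divide the spectrum into $\Theta(M)$ sectors and perturb them independently. The events "a forbidden Pauli appears in this sector and no other" are disjoint. A typical one therefore has probability $O(\varepsilon/M)$, and we continue that event analytically. This is where $\log M$ comes from.

## 3 Preliminaries

### 3.1 Choi states and algorithms

For an $n$-qubit operator $A$, let $\|A\|_2^2=2^{-n}\operatorname{Tr}(A^\dagger A)$. Let $|\Phi\rangle=2^{-n/2}\sum_x|x\rangle|x\rangle$ and $|A\rangle=(I\otimes A)|\Phi\rangle$, a vector of norm $\|A\|_2$. The vectors $|P\rangle$ form the Bell basis. Measuring the *pseudo-Choi state* $|H\rangle/\|H\|_2$ in this basis samples from $\mathcal D_H$.

An algorithm is a finitely branching rooted tree, possibly of infinite depth. At an internal node $\nu$ it applies $e^{-iHt_\nu}$ to an $n$-qubit query register, where $t_\nu\ge0$. It then performs an arbitrary measurement on that register and a finite-dimensional workspace, and moves to the child given by the outcome. Leaves carry outputs. Steps with $t_\nu=0$ are not counted as queries. A sampler must halt with probability one on valid inputs.

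This model allows quantum memory, fast control, and adaptive choices of durations and stopping time. For an operator $K$ with $\|K\|_\infty\le1$, to *apply $K$ or abort* means to perform the measurement $\{K,(I-K^\dagger K)^{1/2}\}$ and abort on the second outcome.

### 3.2 Interpolation and Fourier analysis

**Fact 3.** *Let $\mathcal T\subset[0,D]$ consist of $0$ and $d-1$ other points, and set*
$$w_0=-\sum_{t\in\mathcal T\setminus\{0\}}\frac1t,\qquad w_t=\frac1t\prod_{t'\in\mathcal T\setminus\{0,t\}}\frac{t'}{t'-t}\quad(t\in\mathcal T\setminus\{0\}).$$
*Every smooth $f:[0,D]\to\mathbb C$ satisfies*
$$\Big|f'(0)-\sum_{t\in\mathcal T}w_tf(t)\Big|\le\frac{\max|f^{(d)}|}{d!}\prod_{t\in\mathcal T\setminus\{0\}}t .$$

This follows by differentiating the Lagrange remainder at $0$ and bounding the divided difference by the Hermite–Genocchi formula [dB05].

For $h:\mathbb F_2^n\to\mathbb C$, write $\chi_S(x)=(-1)^{S\cdot x}$ and $\hat h(S)=2^{-n}\sum_xh(x)\chi_S(x)$. We identify a frequency $S$ with the diagonal Pauli $\operatorname{diag}(\chi_S)$, whose coefficient in $\operatorname{diag}(h)$ is $\hat h(S)$.

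**Fact 4** (A bent function [Rot76]). *For even $d$, the function $\beta(x)=(-1)^{x_1x_2+\dots+x_{d-1}x_d}$ on $\mathbb F_2^d$ satisfies $\hat\beta=2^{-d/2}\beta$.*

We use the symbol $\beta$ for every even $d$, including $d=0$.

### 3.3 Brownian motion

**Fact 5.** *Let a planar Brownian motion start at a point $\zeta$ of a bounded domain, and first leave it at $\zeta'$. If $\varphi:\mathbb C\to\mathbb C^d$ is entire, then $\ln\|\varphi(\zeta)\|^2\le\mathbb E\ln\|\varphi(\zeta')\|^2$.*

To see this, apply optional stopping to the smooth subharmonic function $\ln(\delta+\|\varphi\|^2)$ and let $\delta\downarrow0$. We also use the strong Markov property, optional stopping for bounded harmonic functions, and the fact that planar Brownian motion almost surely misses any given point other than its start [MP10].

## 4 Spectrum Sampling with Early Stopping

This section proves the upper bound.

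**Theorem 6.** *Let $k\ge4$ be an integer. There is an algorithm that outputs a pure state, determined by $H$ and $k$, within trace distance $2^{1-k}$ of $|H\rangle/\|H\|_2$. It makes $O(k^2/\|H\|_2^2)$ queries in expectation, each of duration $1/(4k)$.*

*Consequently, there is an $(M,\varepsilon)$-sampler with expected evolution time $O(ML/\|H\|_2^2)$ and expected query count $O(ML^2/\|H\|_2^2)$.*

Set $\tau=1/(4k)$, $D=k^2$ and $\mathcal T=\{0,2\}\cup\{1,4,9,\dots,k^2\}$. Take the weights of Fact 3, and put $w_t=0$ for other integers $t$. Let $\Lambda=\sum_t|w_t|$. We first bound the weights.

**Lemma 7.** *We have $w_0\le-1$, $\Lambda\le18$ and $\sum_tt|w_t|\le26$.*

*Proof.* The formula for $w_0$ gives $-3\le w_0\le-1$. For $1\le j\le k$,
$$\prod_{\substack{1\le l\le k\\l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2 .$$
Including the factor from the node $2$, we get $|w_{j^2}|\le4/(j^2|j^2-2|)\le8/j^4$. Also,
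$$|w_2|=\frac12\prod_{l=1}^k\frac{l^2}{|l^2-2|}\le\prod_{l\ge3}\frac{l^2}{l^2-4}=6 .$$
Summing these bounds proves the lemma. ∎

Let $U=e^{-iH\tau}$ and $z=2^{-n}\operatorname{Tr}U$. Because the queries are uncontrolled, our circuit will combine powers of $U/z$. Define
$$A_t=\sum_{t'=0}^tw_{t'}(U/z)^{t'},$$
and let $A^\circ$ be the traceless part of $A_D$. The next lemma shows that dividing by $z$ does no harm.

**Lemma 8.** *We have $1/2\le|z|^D\le1$, $\|A_D\|_2\le3\tau$, and $\|A^\circ+i\tau H\|_2\le2^{1-k}\tau\|H\|_2$.*

*Proof.* Clearly $|z|\le1$. Since $H$ is traceless, $|z-1|\le\tau^2\|H\|_2^2/2$, so $|\ln z|\le\tau^2\|H\|_2^2$. Hence $|z|^{-D}\le e^{1/16}\le2$.

Write $U/z=e^G$, where $G=-i\tau H-(\ln z)I$. The matrix $G$ is normal, and $\|G\|_2\le2\tau\|H\|_2$. Each eigenvalue $\lambda$ of $G$ satisfies $|\lambda|\le1/(2k)$, and $|e^{\lambda t}|\le2$ for $t\in[0,D]$. Fact 3 with $d=k+2$ gives
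$$\Big|\lambda-\sum_tw_te^{\lambda t}\Big|\le\frac{2|\lambda|^{k+2}\cdot2(k!)^2}{(k+2)!}\le4|\lambda|^2(k|\lambda|)^k\le2^{-k}|\lambda| .$$
Thus $\|A_D-G\|_2\le2^{-k}\|G\|_2$, which gives the bound on $\|A_D\|_2$. The traceless part of $G$ is $-i\tau H$, and taking traceless parts does not increase $\|\cdot\|_2$. This gives the last claim. ∎

We now describe one attempt.

**Lemma 9.** *There is a procedure that makes $O(1)$ queries to $U$ in expectation, and whose unnormalized output, when it does not abort, is $z^D|A_D\rangle/\Lambda$.*

*Proof.* We use a flag qubit and a $2n$-qubit register, on whose second half $U$ acts. With one query we can apply
$$C=|0\rangle\langle0|\otimes U+z\,|1\rangle\langle1|\otimes I$$
or abort. (The same operator arises from Pauli averaging in [KK26].) To do so, prepare a spare copy of $|\Phi\rangle$ and swap it with the register if the flag is $1$. Make the query, undo the swap, and abort unless the spare is found in $|\Phi\rangle$.

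Let $p_t=|w_t|/\Lambda$, $s_t=p_0+\dots+p_t$ and $r_t=1-s_t$. For $1\le t\le D$ we have $r_{t-1},s_t>0$, and we define an operator on the flag by
$$K_t|0\rangle=\sqrt{\frac{r_t}{r_{t-1}}}\,|0\rangle+\frac{w_t}{\Lambda\sqrt{r_{t-1}s_t}}\,|1\rangle,\qquad K_t|1\rangle=\sqrt{\frac{s_{t-1}}{s_t}}\,|1\rangle .$$
To see that $\|K_t\|_\infty\le1$, write it as a product of two contractions. The first is the isometry that fixes $|1\rangle$ and sends $|0\rangle$ to $\sqrt{r_t/r_{t-1}}\,|0\rangle+\operatorname{sgn}(w_t)\sqrt{p_t/r_{t-1}}\,|2\rangle$. The second is $|0\rangle\langle0|+|1\rangle\langle e|$, for the unit vector $|e\rangle=\sqrt{s_{t-1}/s_t}\,|1\rangle+\sqrt{p_t/s_t}\,|2\rangle$.

The procedure starts in $(\sqrt{r_0}|0\rangle-\sqrt{p_0}|1\rangle)|\Phi\rangle$. For $t=1,\dots,D$, it applies $C$ or aborts, and then applies $K_t$ or aborts. By induction, the unnormalized state after round $t$ is
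$$\phi_t=\sqrt{r_t}\,|0\rangle|U^t\rangle+\frac{z^t}{\Lambda\sqrt{s_t}}\,|1\rangle|A_t\rangle .$$
Since $r_D=0$ and $s_D=1$, the output is as claimed.

Query $t+1$ is made with probability $\|\phi_t\|^2$. Lemma 8 gives $\|A_t\|_2\le\|A_D\|_2+2\Lambda r_t\le3\tau+2\Lambda r_t$. Also $\Lambda^2s_t\ge\Lambda|w_0|\ge1$. The expected number of queries is therefore
$$\sum_{t=0}^{D-1}\|\phi_t\|^2\le18D\tau^2+(1+8\Lambda^2)\sum_{t=0}^{D-1}r_t .$$
This is $O(1)$, because $D\tau^2=1/16$ and $\sum_tr_t=\sum_ttp_t\le26$. ∎

*Proof of Theorem 6.* Run Lemma 9, then apply $I-|\Phi\rangle\langle\Phi|$ or abort. Repeat until an attempt succeeds. The output is proportional to $|A^\circ\rangle$. Its trace distance from the pseudo-Choi state is the sine of the angle between them, which is at most $2^{1-k}$ by Lemma 8.

An attempt succeeds with probability $|z|^{2D}\|A^\circ\|_2^2/\Lambda^2=\Omega(\|H\|_2^2/k^2)$. Wald's identity gives the query bound.

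For the sampler, take $k=\lceil\log_2(2M/\varepsilon)\rceil$, prepare $M$ states independently, and measure each in the Bell basis. ∎

## 5 Property Testing

An $(\varepsilon_1,\varepsilon_2)$-tolerant tester decides, with probability at least $2/3$, whether the $\|\cdot\|_2$-distance from $H$ to a property is at most $\varepsilon_1$ or at least $\varepsilon_2$. We use the definitions of the properties in [KK26].

**Corollary 10.** *Let $0\le\varepsilon_1<\varepsilon_2<1$ and $\gamma=\varepsilon_2-\varepsilon_1$. Let $N=1$ for locality, $N=s$ for $s$-sparsity, $N=n\Delta$ for $\Delta$-degree-boundedness, and $N=k$ for $k$-juntas or Pauli dimensionality $k$, where $s,\Delta,k\ge1$. Each property has a tolerant tester using*
$$O\!\left(\frac N{\gamma^2}\log\frac{2N}\gamma\,\log\frac2\gamma\right)\text{ evolution time and }O\!\left(\frac N{\gamma^2}\log\frac{2N}\gamma\,\log^2\frac2\gamma\right)\text{ queries.}$$

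*Proof.* Take the testers of [KK26, Section 5] with failure probability $1/6$. They first estimate $\|H\|_2^2$, using $O(\gamma^{-2})$ time and queries. When this step succeeds, they either stop or draw $O(N\|H\|_2^2\gamma^{-2}\log(2N/\gamma))$ independent samples. Their analysis requires only that the samples come from a fixed distribution within $(\varepsilon_2^2-\varepsilon_1^2)/100$ of $\mathcal D_H$.

Supply these samples by Theorem 6, with error $\gamma^2/100$ each. The factors of $\|H\|_2^2$ cancel, giving the stated costs in expectation. By Markov's inequality, halting at a constant multiple of these costs adds at most $1/6$ to the failure probability. ∎

## 6 Lower Bounds

We bound time and queries together, using a cost that interpolates between them.

**Theorem 11.** *There are absolute constants $c_0,L_0>0$ such that the following holds. Let $M\ge1$, $0<\varepsilon\le1/10$ and $0<\eta\le1/2$. Suppose that $L=\ln(M/\varepsilon)\ge L_0$ and $2^n\ge M^2L^8/\eta^2$.*

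*Consider an $(M,\varepsilon)$-sampler that is correct for every diagonal traceless $H$ with $\|H\|_\infty\le1$ and $\eta/2\le\|H\|_2\le2\eta$. On some such $H$, its query durations $t_1,t_2,\dots$ satisfy*
$$\mathbb E\sum_j\min\{1,Lt_j\}\ge c_0\,\frac{ML^2}{\eta^2}.$$
*In particular, its expected query count is at least $c_0ML^2/\eta^2$, and its expected evolution time is at least $c_0ML/\eta^2$.*

### 6.1 Damped inputs

Cut the algorithm's tree at a finite depth, to be chosen later. The new leaves carry no output. For $h:\mathbb F_2^n\to\mathbb C$, replace each query by $\operatorname{diag}(e^{-it_\nu h(x)})$, and let $\psi_\nu(h)$ be the unnormalized vector on arrival at node $\nu$. Let $F(h)$ be the direct sum of these vectors over the leaves.

The map $F$ is entire. Call $h$ *damped* if $\operatorname{Im}h\le0$ everywhere. Since $t_\nu\ge0$, queries to a damped $h$ are contractions, so $\|F(h)\|\le1$.

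For real $h$, the quantity $\|\psi_\nu(h)\|^2$ is the probability of reaching $\nu$ on the traceless Hamiltonian
$$H_h=\operatorname{diag}(h)-\hat h(0)I,$$
because the shift changes each $\psi_\nu$ only by a phase.

**Lemma 12.** *Let $h$ be real, $y>0$ and $V\subseteq\mathbb F_2^n$. Suppose $g$ vanishes outside $V$, and satisfies $\operatorname{Im}g=-y$ and $|\operatorname{Re}g|\le y$ on $V$. Then*
$$\|F(h+g)-F(h)\|^2\le2W_V(h),\qquad W_V(h):=\sum_{\nu\text{ internal}}\min\{1,yt_\nu\}\,\|\Pi_V\psi_\nu(h)\|^2,$$
*where $\Pi_V$ projects the query register onto the span of $V$.*

*Proof.* Fix a node with duration $t$. Let $\psi_x$ and $\Delta_x$ be the components of $\psi_\nu(h)$ and $\psi_\nu(h+g)-\psi_\nu(h)$ in which the query register holds $x$. Up to a phase, the query changes $\Delta_x$ to $\lambda\Delta_x+(\lambda-1)\psi_x$, where $\lambda=e^{-itg(x)}$.

Outside $V$ we have $\lambda=1$. On $V$ we have $|\lambda|=e^{-yt}$ and
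$$|\lambda-1|\le\int_0^t|g(x)|e^{-ys}\,ds\le\sqrt2\,(1-|\lambda|).$$
By convexity of the square, the new squared norm is at most
$$|\lambda|\,\|\Delta_x\|^2+2(1-|\lambda|)\|\psi_x\|^2\le\|\Delta_x\|^2+2\min\{1,yt\}\|\psi_x\|^2 .$$
The measurement then distributes the squared norm of the difference among the children, without changing its total. The difference is zero at the root, so summing over the tree proves the lemma. ∎

### 6.2 The hard instances

Choose integers $\ell,J,q$ such that
$$\frac M4<R:=4^\ell\le M,\qquad\frac L{2000}<2^J\le\frac L{1000},\qquad y:=\frac{2^J}{12},\qquad\frac y{48}<\sigma:=2^q\eta\le\frac y{24}.$$
For large enough $L_0$, we have $J,q,\sigma\ge1$. Put $m=2q+2\ell$, so that
$$2^m=R\sigma^2/\eta^2=\Theta(ML^2/\eta^2).\tag{1}$$

Our functions depend on the variables
$$(c,a,u,\xi)\in\mathbb F_2\times\mathbb F_2^m\times\mathbb F_2^{2\ell}\times(\mathbb F_2^6)^J .$$
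This set has $2R^2\sigma^264^J/\eta^2\le M^2L^8/\eta^2$ points, so it fits in $n$ bits. Our functions ignore any remaining bits.

*Block $a$* is the set of inputs whose second variable equals $a$, and $\mathbf 1_a$ is its indicator function. For $b\in\mathbb F_2^{2\ell}$, *sector $b$* is the set of frequencies
$$\Sigma_b=\{(1,s,b,r):s\in\mathbb F_2^m,\ r\in(\mathbb F_2^6)^J\}.$$
The base function is $h_0=\eta(-1)^c\beta(a)\beta(u)\beta(\xi)$. By Fact 4,
$$\hat h_0(1,s,b,r)=\eta\,2^{-m/2-\ell}\,8^{-J}\beta(s)\beta(b)\beta(r),$$
and all other coefficients vanish. Each of the $R$ sectors has squared weight $\eta^2/R$.

**Definition 13** (Patch). A *patch* for sector $b$ and block $a$ is a pair $(g,B)$ such that:

1. $g$ is real, vanishes outside block $a$, and has $\|g\|_\infty\le1/4$;
2. $\hat g$ vanishes on every sector other than $\Sigma_b$;
3. $B\subseteq\Sigma_b$, and $\hat h_0+\hat g$ vanishes on $B$.

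Until the end of Section 6.3, fix a sector $b$, a block $a$ and a sign $\kappa\in\{\pm1\}$. For a word $r=(r_1,\dots,r_j)$ over the 64-letter alphabet $\mathbb F_2^6$, with $0\le j\le J$, define
$$v_r=\kappa\sigma\,\mathbf 1_a\,(-1)^c\chi_b(u)\prod_{l\le j}\frac{\beta(r_l)\chi_{r_l}(\xi_l)}8\prod_{l>j}\beta(\xi_l),$$
$$Z_r=\{(1,s,b,r')\in\Sigma_b:\ r'\text{ begins with }r,\ \ \beta(s)\beta(b)=-\kappa\chi_s(a)\}.$$
Then $\|v_r\|_\infty=\sigma8^{-j}$. If $r'$ begins with $r$, then
$$\hat v_r(1,s,b,r')=\kappa\sigma2^{-m}\,8^{-J}\chi_s(a)\beta(r'),$$
and all other coefficients of $v_r$ vanish. Since $\sigma2^{-m}=\eta2^{-m/2-\ell}$, we obtain
$$\hat h_0+\hat v_r=0\quad\text{on }Z_r.\tag{2}$$
For $j<J$, the set $Z_r$ is the union of the 64 sets indexed by the one-letter extensions of $r$.

Using the empty word, define the spike and the set that it cancels:
$$g^*=v_\emptyset-iy\mathbf 1_a,\qquad Z=Z_\emptyset .$$
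The two sets $Z$ given by $\kappa=\pm1$ partition $\Sigma_b$.

### 6.3 Analytic continuation

We now connect the spike to a distribution on patches. Let
$$\mathbb D=\{\zeta\in\mathbb C:|\zeta|<2y,\ \operatorname{Im}\zeta<0\},\qquad\rho_j=2^{-j}y .$$
Note that $\rho_J=1/12$. Run a Brownian motion from $\zeta_0=-iy$ until it leaves $\mathbb D$.

For $0\le j<J$, let $\mathcal R_j$ be the event that it reaches modulus $\rho_j$ before leaving, and let $\zeta_j$ be the first point at which it does so. Let $\mathcal R_J$ be the event that it leaves through the real interval $[-\rho_J,\rho_J]$, and let $\zeta_J$ be the exit point. Thus $\mathcal R_0\supseteq\dots\supseteq\mathcal R_J$. Write $\omega=\Pr[\mathcal R_J]$, which does not depend on $b,a,\kappa$.

**Lemma 14.** *We have $\sum_{j<J}\Pr[\mathcal R_j]\le3$ and $\omega\ge2^{-J}/6$.*

*Proof.* Let $\theta_j(\zeta)\in[0,\pi]$ be the angle subtended at $\zeta$ by $[-\rho_j,\rho_j]$. This function is harmonic in the lower half-plane, and $\theta_j(-iy)=2\arctan2^{-j}$.

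On the semicircle $|\zeta|=\rho_j$ we have $\theta_j=\pi/2$. Optional stopping gives $\Pr[\mathcal R_j]\le(4/\pi)2^{-j}$ for $j<J$, which proves the first claim.

The function $\theta_J$ equals $\pi$ inside its interval and vanishes on the real axis outside it. On the semicircle $|\zeta|=2y$ it is largest at $-2iy$, where it is at most $2^{-J}$. Hence
$$\pi\omega+2^{-J}\ge2\arctan2^{-J}\ge(\pi/2)\,2^{-J},$$
which proves the second claim. ∎

On the event $\mathcal R_j$, for $j<J$, define
$$Q_j(\zeta)=\frac{2\zeta\operatorname{Re}\zeta_j-\zeta^2}{\rho_j^2}.$$
This polynomial has real coefficients, with $Q_j(0)=0$ and $Q_j(\zeta_j)=1$. For a word $r$ of length $j\le J$, once $\zeta_0,\dots,\zeta_{j-1}$ are known, define the curve
$$g_r(\zeta)=\zeta\mathbf 1_a+v_r+\sum_{l=0}^{j-1}Q_l(\zeta)\,\big(v_{r_{\le l}}-v_{r_{\le l+1}}\big),$$
where $r_{\le l}$ is the prefix of length $l$. In particular, $g_\emptyset(\zeta_0)=g^*$.

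**Lemma 15.** *Whenever they are defined, the curves have the following properties.*

1. *If $r$ has length $j<J$ and $r'$ extends it by one letter, then $g_{r'}(\zeta_j)=g_r(\zeta_j)$.*
2. *The function $g_r(\zeta)$ is damped for every $\zeta\in\overline{\mathbb D}$.*
3. *On $\mathcal R_J$, the pair $(g_r(\zeta_J),Z_r)$ is a patch for every $r$ of length $J$.*

*Proof.* Part 1 follows from $g_{r'}-g_r=(Q_j-1)(v_r-v_{r'})$.

For part 2, note that $g_r(\zeta)$ vanishes outside block $a$. At a point $x$ in the block, its value is $\zeta+v_r(x)+e_x(\zeta)$, where $e_x$ is a real polynomial with $e_x(0)=0$. For $|\zeta|\le2y$ we have $|Q_l'(\zeta)|\le6\cdot4^l/y$, and so
$$|e_x'(\zeta)|\le\sum_{l\ge0}\frac{6\cdot4^l}y\cdot2\sigma8^{-l}=\frac{24\sigma}y\le1 .$$
Since $e_x$ is real on the real axis, $|\operatorname{Im}e_x(\zeta)|\le|\operatorname{Im}\zeta|$. The value at $x$ therefore has nonpositive imaginary part.

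For part 3, $\zeta_J$ is real, so $g_r(\zeta_J)$ is real. The derivative bound gives
$$\|g_r(\zeta_J)\|_\infty\le2\rho_J+\sigma8^{-J}\le3\rho_J=1/4 .$$
The function $\mathbf 1_a$ does not depend on $c$, so its Fourier transform vanishes on all sectors. The other terms have Fourier support in $\Sigma_b$. Finally, apply (2) to each prefix of $r$. It shows that every $\hat v_{r_{\le l}}$ equals $-\hat h_0$ on $Z_r$. The differences in the definition of $g_r$ thus contribute nothing on $Z_r$, and the Fourier transform of $g_r(\zeta_J)$ equals $-\hat h_0$ there. ∎

Let $\mu_{b,a,\kappa}$ be the distribution of the patch $(g_r(\zeta_J),Z_r)$, where the Brownian motion is conditioned on $\mathcal R_J$ and $r$ is an independent uniform word of length $J$. This distribution does not depend on the algorithm.

**Lemma 16.** *For each set $B$ of frequencies, let $f_B(g)$ be the squared norm of an entire vector-valued function of $g$. Suppose that $f_{B\cup B'}\le f_B+f_{B'}$, and that $f_B(g)\le1$ for damped $g$. Then*
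$$f_Z(g^*)\le2^{18}\Big(64^J\,\mathbb E_{(g,B)\sim\mu_{b,a,\kappa}}f_B(g)\Big)^{\omega}.$$

*Proof.* We grow a word as the Brownian motion runs, starting from $r^{(0)}=\emptyset$. On reaching $\zeta_j$ with $j<J$, let $r^{(j+1)}$ be the one-letter extension $r'$ of $r^{(j)}$ that maximizes $f_{Z_{r'}}(g_{r^{(j)}}(\zeta_j))$. Break ties in a fixed order. For $0\le j\le J$, set
$$X_j=\ln f_{Z_{r^{(j)}}}\big(g_{r^{(j)}}(\zeta_j)\big)\ \text{ on }\mathcal R_j,\qquad X_j=0\ \text{ otherwise.}$$
By Lemma 15(2), these variables take values in $[-\infty,0]$.

Fix $j<J$, and condition on a path that has just reached $\zeta_j$. This fixes the function
$$\varphi(\zeta)=\ln f_{Z_{r^{(j+1)}}}\big(g_{r^{(j+1)}}(\zeta)\big).$$
Subadditivity and Lemma 15(1) give $X_j\le\ln64+\varphi(\zeta_j)$.

Continue the motion until it leaves $\mathbb D\cap\{|\zeta|>\rho_{j+1}\}$ if $j<J-1$, or until it leaves $\mathbb D$ if $j=J-1$. Call the exit point $\zeta'$. On $\mathcal R_{j+1}$ we have $\varphi(\zeta')=X_{j+1}$. Otherwise $\varphi(\zeta')\le0=X_{j+1}$. By Fact 5 and the strong Markov property,
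$$\mathbb EX_j\le\Pr[\mathcal R_j]\ln64+\mathbb EX_{j+1}.$$
Summing over $j$ and using Lemma 14, we get
$$\ln f_Z(g^*)\le3\ln64+\omega\,\mathbb E[X_J\mid\mathcal R_J].$$

On $\mathcal R_J$ we have $e^{X_J}\le\sum_rf_{Z_r}(g_r(\zeta_J))$, where the sum is over all $64^J$ words of length $J$. Jensen's inequality then gives
$$\mathbb E[X_J\mid\mathcal R_J]\le\ln\big(64^J\,\mathbb E_{\mu_{b,a,\kappa}}f_B(g)\big),$$
which completes the proof. ∎

### 6.4 Proof of the lower bound

*Proof of Theorem 11.* Partition the $2^m$ blocks into $R$ groups $\mathcal A_b$ of equal size, one for each sector. Choose pairs $(g_b,B_b)$ independently as follows. With probability $1/2$, sector $b$ is *idle* and $(g_b,B_b)=(0,\emptyset)$. Otherwise, pick $a\in\mathcal A_b$ and $\kappa$ uniformly, and draw $(g_b,B_b)$ from $\mu_{b,a,\kappa}$. Set
$$h=h_0+\sum_bg_b,\qquad h_{-b}=h-g_b .$$
The function $h_{-b}$ is distributed as $h$ conditioned on $b$ being idle.

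Every realization gives a valid input. The patches lie on distinct blocks, so $\|h-h_0\|_\infty\le1/4$ and
$$\|h-h_0\|_2\le\tfrac14\sqrt{R2^{-m}}=\frac{\eta}{4\sigma}\le\frac\eta4 .$$
Hence $\|H_h\|_\infty\le\eta+1/2\le1$ and $3\eta/4\le\|H_h\|_2\le5\eta/4$. By Definition 13, $\hat h$ vanishes on every $B_b$.

Let $\mathbb E'$ denote expectation over a uniform sector $b$, the pairs chosen for the other sectors, a uniform $a\in\mathcal A_b$ and a uniform sign $\kappa$. These choices determine $h_{-b}$, $g^*$ and $Z$. By dominated convergence, we can cut the tree so deep that the $\mathbb E'$-average probability of not having halted on $h_{-b}$ is at most $0.04$.

Let $f^b_B(g)$ be the squared norm of the part of $F(h_{-b}+g)$ on those leaves whose output

- contains a Pauli in $B$, and
- contains no Pauli in $\bigcup_{b'\ne b}B_{b'}$.

Once the other sectors are fixed, this family satisfies the hypotheses of Lemma 16.

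*On the spike, outputs in $Z$ are rare.* For each realization, the numbers $f^b_{B_b}(g_b)$ are the probabilities of disjoint events on input $H_h$. Each event has probability zero under $\mathcal D_{H_h}^{\otimes M}$. So $\sum_bf^b_{B_b}(g_b)\le\varepsilon$, and averaging gives
$$\mathbb E'\,\mathbb E_{(g,B)\sim\mu_{b,a,\kappa}}f^b_B(g)\le2\varepsilon/R\le8e^{-L}.$$
For large $L_0$, we have $64^J\cdot8e^{-L}\le8L^6e^{-L}\le e^{-L/2}$. Also $\omega L/2\ge L/(12\cdot2^J)\ge83$. Lemma 16 and the concavity of $x\mapsto x^\omega$ give
$$\mathbb E'f^b_Z(g^*)\le2^{18}e^{-83}<1/64.\tag{3}$$

*Without the spike, outputs in $Z$ are common.* On input $h_{-b}$, an ideal sample avoids every $B_{b'}$ with $b'\ne b$. It lies in $\Sigma_b$ with probability at least $(\eta^2/R)/(5\eta/4)^2\ge1/(2R)$. Since $M\ge R$, allowing for the sampler's error and for the cut gives
$$\mathbb E'f^b_{\Sigma_b}(0)\ge1-e^{-1/2}-0.1-0.04>1/4 .$$
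The two choices of $Z$ cover $\Sigma_b$, so
$$\mathbb E'f^b_Z(0)\ge1/8.\tag{4}$$

*The difference must be paid for.* The quantities $f_Z^b(0)$ and $f_Z^b(g^*)$ are squared norms of the same projection, applied to $F(h_{-b})$ and $F(h_{-b}+g^*)$. Since $\sigma\le y$, Lemma 12 applies with $V$ equal to block $a$. Writing $W_a$ for $W_V$, it gives
$$f^b_Z(0)\le2f^b_Z(g^*)+4W_a(h_{-b}).$$
By (3) and (4), $\mathbb E'W_a(h_{-b})\ge3/128$. On the other hand, each sector is idle with probability $1/2$, so
$$\mathbb E'W_a(h_{-b})=2^{-m}\sum_b\sum_{a\in\mathcal A_b}\mathbb E[W_a(h)\mid b\text{ idle}]\le2^{1-m}\,\mathbb E\sum_aW_a(h).$$
Some realization therefore has $\sum_aW_a(h)\ge3\cdot2^m/256$.

The blocks partition $\mathbb F_2^n$, and $y\le L$. Hence $\sum_aW_a(h)$ is at most the expectation of $\sum_j\min\{1,Lt_j\}$ on input $H_h$. Equation (1) completes the proof. ∎

**Corollary 17.** *An algorithm that samples exactly from $\mathcal D_H$ whenever $\|H\|_2\ge1/4$ needs $\Omega(2^{n/8})$ expected forward evolution time on some such $H$.*

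*Proof.* The algorithm is a $(1,\varepsilon)$-sampler for every $\varepsilon$. For large $n$, apply Theorem 11 with $\eta=1/2$ and $L=2^{(n-2)/8}$. ∎
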